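# Perfect Rumor Source Obfuscation on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The author of an anonymous post can often be identified from the list of users who have received it. Fanti, Kairouz, Oh and Viswanath showed how to prevent this when the contact network is an infinite regular tree. Their protocol, adaptive diffusion, leaves the infected users almost equally likely to be the source, but this guarantee is known to fail when the degrees are irregular. We remove the assumption on the network. On every connected graph of maximum degree $\Delta$, finite or infinite, our protocol makes all infected users *exactly* equally likely to be the source, at every time. It reaches any prescribed number $n$ of users in expected time $O(R(n)(\Delta+\log n))$, where $R(n)$ is the time that flooding needs from the worst source. In particular, it broadcasts to an $n$-node network of diameter $D$ in expected time $O(D(\Delta+\log n))$. We show that both terms are necessary. The logarithm is necessary even on trees of maximum degree three, and even if the adversary may beat random guessing by a constant factor.

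## 1 Introduction

Removing the author's name from a message does not make it anonymous. A message passed from friend to friend tends to fill a region of the network centered at its author, and an observer who learns that region can estimate the center. A messaging platform can counter this by choosing when each copy of the message is delivered. The question is how much anonymity such scheduling can provide, and how much delay it costs.

For regular trees, Fanti, Kairouz, Oh and Viswanath [4] showed that almost complete anonymity costs a factor of two in time. Their argument rests on the symmetry of the tree. Actual contact networks have no such symmetry, and they are finite and contain cycles. In this paper we determine the worst-case cost of complete anonymity on general networks.

**Related work.** Shah and Zaman [10] showed that the source of an ordinary diffusion on a regular tree of degree at least three can be found with constant probability. Adaptive diffusion [4] keeps the infection balanced around a moving virtual source. On the $d$-regular tree with $d>2$ it infects on the order of $(d-1)^{T/2}$ nodes in $T$ steps, and the adversary does asymptotically no better than guessing among them [4, Theorem 3.1].

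The closest later work is by Fanti, Kairouz, Oh, Ramchandran and Viswanath [5, 6]. They prove that adaptive diffusion loses perfect obfuscation on Galton–Watson trees, and they propose a degree-weighted variant that does better in simulations. They also treat the lattice, and they study general graphs experimentally. Rácz and Richey [9] analyze multiple observations and local spreading on regular trees. Luo, Tay and Leng [8] study a game in which the source keeps its distance from the adversary's estimate. Other work [2, 3, 7] considers a different adversary, which listens at corrupted nodes. To our knowledge, no perfectly obfuscating broadcast protocol was known for general graphs, or even for general finite trees.

We borrow from [4] the idea of prescribing the likelihoods first and solving for the transitions afterwards. Our interval process on the line is a version of the Pólya urn dynamics in [4, 6]. The tree decompositions we use are standard and resemble top trees [1]. Our accounting of traffic along routes follows the multicommodity flow method for Markov chains [11].

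**Model.** The contact network $G=(V,E)$ is connected and has maximum degree $\Delta<\infty$. Time is discrete, and a transmission over an edge takes one step. The designer knows $G$ and may fix a public decomposition of it in advance. The source may attach a forwarding schedule to the message. A node that holds the message is called *infected*.

**Adversary.** We use the snapshot adversary of [4]. At one time $T$ it sees the set $V_T$ of infected nodes, but no timestamps or control information. It knows $G$, the protocol and $T$. Its maximum likelihood estimate $\hat v_{\rm ML}$ of the source $v^*$ breaks ties uniformly at random.

**Spreading.** A *move* replaces a set $S$ by a set $S'\supseteq S$ in which every new node has a neighbor in $S$. We allow $S'=S$. A protocol specifies, for each source $v$, the law $\mathbb P_v$ of a sequence $V_0=\{v\},V_1,V_2,\dots$ obtained by moves. Let $N_T=|V_T|$ and $\tau_n=\min\{T:N_T\ge n\}$. We write $\log$ for $\log_2$. A protocol is judged by two criteria.

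(a) *Speed.* We compare $\tau_n$ with the flooding time
$$R(n)=\max_{v\in V}\,\min\{r:|\mathrm{Ball}(v,r)|\ge n\}\le n-1 .$$
Every protocol needs at least $R(n)$ steps from some source. If $n=|V|$, then $R(n)$ is the diameter.

(b) *Obfuscation.* A protocol is *exact* if
$$\mathbb P_u(V_T=S)=\mathbb P_v(V_T=S)\qquad\text{for all }T,\ \text{all }S,\ \text{and all }u,v\in S. \tag{1}$$
The detection probability given $N_T=m$ is then exactly $1/m$, whereas perfect obfuscation in [4] asks for $1/m+o(1/m)$. Under any prior, the snapshot reveals only that the source is infected.

We also use a weaker notion. A protocol on a finite graph is *$K$-obfuscating* if, for a uniformly random source, $\mathbb P(\hat v_{\rm ML}=v^*\mid N_T=m)\le K/m$ for all $T$ and $m$.

**Key insights.** Suppose the message has filled a region $A$ and is moving into a neighboring region $B$. A snapshot showing all of $A$ and part of $B$ points to $A$, unless the nodes in that part of $B$ sometimes produce the same snapshot. To do so they must pass through further intermediate sets, which must in turn be produced by all of their members.

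Our first insight is that this recursion can be confined to a small family of sets, indexed by intervals of auxiliary lines. The second is that the family acts like a system of filled pipes. Once every set in it holds some probability, further probability can be pushed through while the amounts held stay fixed. Different sources push along different routes, but a snapshot depends only on the amounts held.

**Contributions.** Our main result, Theorem 3.1, is an exact protocol on every network with $\mathbb E_v[\tau_n]=O(R(n)(\Delta+\log n))$ for a given target $n$. Theorem 4.2 shows that neither term can be reduced. In particular, the two goals of [4], perfect obfuscation and a constant-factor delay, cannot both be met on all trees of maximum degree three.

Together with Proposition 2.2, the lower bound also determines the worst-case delay of $K$-obfuscating broadcast: it is a factor $\Theta(\log n/\log K)$ for $4\le K\le n$. On infinite trees of bounded degree, Theorem 4.1 gives one exact protocol that serves all targets. On regular trees, Proposition 2.1 sharpens the theorem of [4] to an exact protocol with the largest possible number of infected nodes.

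**Organization.** Section 2 presents two simple protocols. Section 3 combines their ideas and states the main theorem. Section 4 treats infinite irregular trees and lower bounds, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Warm-up Examples

The first protocol below is exact but needs a regular tree. The second works on any finite graph but is not exact.

### 2.1 Spreading on a regular tree

Adaptive diffusion never places the source at the center of the infection, so the adversary can rule out that node. A small change removes this leak. View edges as segments of length one, and let the virtual source move by half an edge at each step, possibly back toward the source. At time $T$, infect the nodes within distance $T/2$ of it.

**Proposition 2.1.** *On the $d$-regular tree, $d\ge2$, there is an exact protocol with the following properties at every time $T$.*

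*(a) We have $N_T=T+1$ if $d=2$. If $d>2$, then*
$$N_T=\frac{d(d-1)^{T/2}-2}{d-2}\ \ (T\text{ even}),\qquad N_T=\frac{2(d-1)^{(T+1)/2}-2}{d-2}\ \ (T\text{ odd}).$$
*No exact protocol infects more nodes with positive probability.*

*(b) The probability of detection is $1/N_T$.*

*(c) The expected distance between $\hat v_{\rm ML}$ and $v^*$ is at least $\frac{d-1}{d}\cdot\frac T2$.*

The proof is in Appendix A. These bounds match or improve all three parts of [4, Theorem 3.1].

We will reuse the case $d=2$, which we call the *interval process*. From any $z\in\mathbb Z$ it grows an interval one point at a time. At length $\ell$, the interval is uniform among the $\ell$ intervals of that length containing $z$.

### 2.2 Spreading on a finite graph

Without symmetry, we can still split a spanning tree recursively into pieces of comparable size. The source floods its smallest piece, then a larger one, and so on. At all times it hides in the last piece that was completed.

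**Proposition 2.2.** *Let $G$ have $n\ge2$ nodes and diameter $D$, and let $K\ge4$. There is a deterministic $K$-obfuscating protocol with $\tau_n=O(D(1+\log n/\log K))$.*

The proof is in Appendix B. While a new piece is being flooded, the adversary may be able to exclude a constant fraction of the infected nodes. The next section prevents this.

## 3 Pipelined Diffusion

We keep the recursive decomposition of Section 2.2 and arrange each merger of two pieces along a line, where the interval process applies. We describe the protocol through the common likelihood in (1).

**Weights.** A *weight* $\mu$ assigns a nonnegative number to each finite nonempty set of nodes, with each node lying in finitely many sets of positive weight. Inequalities between weights are meant set by set. Let $\delta_S$ be the unit weight on $S$, and let $\mu^v$ be the restriction of $\mu$ to sets containing $v$. The total $\|\mu^v\|$ is the *load* at $v$. If all loads are at most one, define
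$$\overline\mu=\mu+\sum_v(1-\|\mu^v\|)\,\delta_{\{v\}},$$
which has all loads equal to one.

A *schedule* is a sequence of weights $\mu_0=\overline 0,\mu_1,\dots$ with all loads equal to one. A protocol *realizes* it if $V_t$ has law $\mu_t^v$ under $\mathbb P_v$, for all $t$ and $v$. Such a protocol is exact.

**Cells.** Fix a target $n$ with $2\le n\le|V|$, and put $\rho=2R(n)$. We partition the nodes into *cells*. Each cell is a rooted tree in $G$ of depth at most $\rho$, with between $n$ and $\Delta n$ nodes (Lemma C.1). The message stays in the cell $H$ of its source. In the construction below, distances are measured in $H$.

The *top* of a subtree $C\subseteq H$ is its node closest to the root. Let $C[r]$ be the set of nodes of $C$ within distance $r$ of its top. Thus $C[r]=C$ for $r\ge\rho$.

**Clusters.** A *merge tree* for $H$ is a finite binary tree whose vertices, called *clusters*, are labeled by subtrees of $H$. The root is labeled $H$, the leaves are labeled by single nodes, and every internal cluster is the union of its two children. The children may overlap, and different clusters may carry the same label.

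The *overlap* $M$ is the largest number of internal clusters containing one node. We fix a merge tree of height $h\le3\log|H|$ and overlap $M\le2\Delta+3\log|H|$ (Lemma C.2).

**Pipelines.** Let $C$ be an internal cluster with children $A$ and $B$, named so that $A$ contains the top of $C$. Let $x_0,\dots,x_p$ be the path in $C$ from the top of $A$ to the top of $B$, so $0\le p\le\rho$. For integers $z\in[-2\rho,2\rho]$ define the layers
$$Y_z=\begin{cases}\{u\in A:\operatorname{dist}(u,x_0)=-z\},&z<0,\\ \{x_z\},&0\le z\le p,\\ \{u\in B:\operatorname{dist}(u,x_0)=z\},&z>p.\end{cases}$$
Each node lies in at most three layers, and $Y_z$ is empty for $|z|>\rho$.

Call an integer interval $I\subseteq[-2\rho,2\rho]$ *admissible* if it meets $[0,p]$, and put $S_C(I)=\bigcup_{z\in I}Y_z$. Extending an admissible interval by one point is a move on these sets. Indeed, each node of $Y_{z+1}$ has a neighbor in $Y_z$ when $z\ge0$, and each node of $Y_{z-1}$ has a neighbor in $Y_z$ when $z\le p$. Since $B$ lies below $x_p$, for $0\le r\le2\rho$ we have
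$$A[r]=S_C([-r,0]),\qquad B[r-p]=S_C([p,r])\ \ (r\ge p),\qquad C[r]=S_C([-r,r]). \tag{2}$$

Let $\Lambda=4\rho+1$ and define
$$w_{C,\ell}=\frac1\ell\sum_{\substack{I\text{ admissible}\\ |I|=\ell}}\delta_{S_C(I)},\qquad w_C=\sum_{\ell=1}^{\Lambda}w_{C,\ell},\qquad W=\sum_{C\text{ internal}}w_C .$$
If several intervals give the same set, their contributions add. Each point lies in at most $\ell$ intervals of length $\ell$, so $w_{C,\ell}$ has loads at most 3. Hence
$$\|W^v\|\le3\Lambda M\qquad\text{for all }v. \tag{3}$$

**The schedule.** Set
$$\lambda=\frac1{3\Lambda(M+\ln\Lambda)},\qquad \eta=\frac\lambda5,\qquad T_0=3h\Lambda .$$
The *height* of a cluster is its largest distance to a leaf below it. List the pairs $(i,\ell)\in\{1,\dots,h\}\times\{1,\dots,\Lambda\}$ in lexicographic order. If $(i,\ell)$ is the $s$-th pair, let $u_s$ be the sum of $w_{C,\ell}$ over all clusters $C$ of height $i$. Put $U_s=u_1+\dots+u_s$, so that $U_0=0$ and $U_{h\Lambda}=W$.

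The *filling phase* adds these batches one at a time:
$$\mu_{3(s-1)+j}=\overline{\lambda\left(U_{s-1}+\tfrac j3u_s\right)},\qquad 1\le s\le h\Lambda,\quad 0\le j\le3. \tag{4}$$
This is well defined by (3), and it ends at $\mu_{T_0}=\overline{\lambda W}$. The *draining phase* then transfers the weight to the whole cell:
$$\mu_{T_0+s}=(1-\eta)^s\,\overline{\lambda W}+\bigl(1-(1-\eta)^s\bigr)\delta_H,\qquad s\ge0. \tag{5}$$
The main work is to show that every source can follow this schedule using only moves.

**Theorem 3.1.** *Let $G$ be any connected graph of maximum degree $\Delta$, finite or infinite, and let $2\le n\le|V|$. There is an exact protocol, Protocol 1, that realizes (4)–(5) in every cell. For an absolute constant $c$ and $\theta=c\,R(n)(\Delta+\log n)$, the following hold for every source $v$ and every time $T$.*

*(a) The spread satisfies*
$$\mathbb E_v[\tau_n]\le2\theta\qquad\text{and}\qquad\mathbb P_v(N_T<n)\le e^{1-T/\theta}.$$

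*(b) For every possible value $m$ of $N_T$,*
$$\mathbb P_v(\hat v_{\rm ML}=v\mid N_T=m)=\frac1m .$$

*(c) For every such $m$ and every $r\ge 0$,*
$$\mathbb P_v\bigl(\operatorname{dist}_G(\hat v_{\rm ML},v)\le r\mid N_T=m\bigr)\le\frac{|\mathrm{Ball}(v,r)|}{m}.$$

*In particular, every $n$-node network of diameter $D$ has an exact protocol that infects all nodes in expected time $O(D(\Delta+\log n))$.*

The proof is in Appendix C.

> **Protocol 1: Pipelined Diffusion**
>
> **Require:** network $G$, target $n$, public cells and merge trees, source $v^*$
>
> 1. The source computes the schedule (4)–(5) of its cell and sets $V_0=\{v^*\}$.
> 2. For each $t$, it takes the flow from $\mu_t^{v^*}$ to $\mu_{t+1}^{v^*}$ constructed in Appendix C. Let $f_t(S,S')$ be the amount this flow sends along the move from $S$ to $S'$.
> 3. Given $V_t=S$, it chooses $V_{t+1}=S'$ with probability $f_t(S,S')/\mu_t(S)$, and keeps $S$ with the remaining probability.
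> 4. It attaches the sampled infection times to the message, and nodes forward the message accordingly.

## 4 General Contact Networks

We now show that on trees the target need not be chosen in advance, and that the time in Theorem 3.1 cannot be improved in general.

### 4.1 Irregular tree networks

On an infinite tree we can build pipelines at all scales and reserve a small part of the load for each scale. The resulting protocol runs forever, as adaptive diffusion does.

**Theorem 4.1.** *Let $G$ be an infinite tree of maximum degree $\Delta$, let $0<\varepsilon<1$, and put $\phi(n)=R(n)\log n$. There is one exact protocol such that, for every source $v$ and every $n\ge2$,*
$$\mathbb P_v\Bigl(\tau_n\le c_\Delta\,\varepsilon^{-1}\phi(n)\log^3(2\phi(n))\Bigr)\ge1-\varepsilon ,$$
*where $c_\Delta$ depends only on $\Delta$.*

The proof is in Appendix D. The theorem applies to any infinite network of bounded degree through a spanning tree, with $R(n)$ measured in that tree.

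If all degrees of the tree are at least four, a simpler method is faster. Root the tree. Let each node keep two child edges if its parent edge was kept, and three otherwise. The kept edges form a spanning forest of 3-regular trees, so Proposition 2.1 gives an exact protocol with $N_T\ge2^{T/2}$.

### 4.2 Worst-case networks

Long unbranched paths rule out such a shortcut. To multiply quickly the number of paths in which the source could be hiding, a protocol must already have started down many more paths. The infected nodes on those paths enlarge the snapshot without hiding the source.

**Theorem 4.2.** *(a) Let $k\ge1$ and $k\le L\le2^k$. Attach a path of $3L$ new nodes to each leaf of the complete binary tree of depth $k$. Let $n$ and $D$ be the size and diameter of the resulting tree. For every $K\ge1$, every $K$-obfuscating protocol on this tree satisfies*
$$\max_v\mathbb E_v[\tau_n]\ \ge\ \frac{kL}{8\log(6K)}\ \ge\ \frac{D\log n}{320\log(6K)} .$$

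*(b) Attach $\Delta\ge2$ paths of $L$ new nodes each to one central node, so that $n=\Delta L+1$ and $D=2L$. Every exact protocol on this tree satisfies $\max_v\mathbb E_v[\tau_n]\ge D\Delta/2$.*

The proof is in Appendix E. Exact protocols are 1-obfuscating, so both terms in Theorem 3.1 are necessary. Part (a) also shows that Proposition 2.2 has the optimal dependence on $K$.

## 5 Discussion

On networks of bounded degree, exact obfuscation and obfuscation within a constant factor have the same worst-case cost, a slowdown of order $\log n$. They differ at high degrees, since Proposition 2.2 does not depend on $\Delta$ while Theorem 4.2(b) does.

The results have several limits. Pipelined diffusion needs a shared decomposition of the network, whereas adaptive diffusion on a regular tree needs only local information. Our optimality claims concern worst-case networks, and particular networks can admit faster protocols, as regular trees do. On graphs with cycles, the bound in terms of the graph's own flooding time is proved only for a target fixed in advance. Finally, the guarantee covers one snapshot. It does not cover an adversary that sees several snapshots or reads the forwarding schedule.

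## Appendix A. Proof of Proposition 2.1

**Construction.** The possible centers at time $t$ are the nodes if $t$ is even, and the edge midpoints if $t$ is odd. Let $m_t$ count those within distance $t/2$ of the source $v$. Then $m_0=1$, and
$$m_{t+1}=(d-1)m_t+1\ \ (t\text{ even}),\qquad m_{t+1}=m_t+1\ \ (t\text{ odd}).$$
So $m_t$ increases, and $m_{t+1}/m_t$ decreases along each parity class.

Draw a uniformly random non-backtracking ray from $v$ and an independent uniform $\xi\in(0,1)$. Let $j_t\le t$ be the least $j\ge0$ with $j\equiv t\pmod 2$ and $m_j\ge\xi m_t$. Let $c_t$ be the point of the ray at distance $j_t/2$ from $v$, and let $V_t$ consist of the nodes within distance $t/2$ of $c_t$.

We have $m_{j_t+1}\ge m_{j_t}m_{t+1}/m_t\ge\xi m_{t+1}$, so $j_{t+1}\le j_t+1$. We also have $m_{j_{t+1}+1}\ge\xi m_{t+1}\ge\xi m_t$, so $j_t\le j_{t+1}+1$. Hence $c_t$ and $c_{t+1}$ are at distance $1/2$. It follows that $V_t\subseteq V_{t+1}$ and that every node of $V_{t+1}$ is within $t/2+1$ of $c_t$. Each transition is therefore a move.

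**Probability of detection.** Put $m_{-1}=m_{-2}=0$. For $0\le j\le t$ with $j\equiv t \pmod 2$, we have $\mathbb P(j_t=j)=(m_j-m_{j-2})/m_t$. There are $m_j-m_{j-2}$ centers at distance $j/2$ from $v$. So each center within $t/2$ of $v$ has probability $1/m_t$, which proves (1) and (b).

**Spreading rate.** Counting the nodes of the ball gives the formulas in (a). Under any exact protocol, a possible snapshot at time $T$ can be produced by each of its nodes. It is therefore a subtree of some diameter $t\le T$. It lies within distance $t/2$ of the midpoint of a longest path, so it is no larger than our $V_T$.

**Expected distance.** The probability that $j_T=j$ equals the fraction of nodes of the ball at distance $j/2$ from its center. By symmetry, the expected distance is that between two independent uniform nodes of the ball. This is $\sum_e2p_e(1-p_e)$, where $p_e$ is the fraction of nodes on the smaller side of the edge $e$.

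For odd $T$ the central edge contributes $1/2$. All other edges, for either parity, have $p_e\le1/d$. The sum of their $p_e$ is the mean distance to the nearest central node. This mean is at least $\lfloor T/2\rfloor/2$, since the level sizes are nondecreasing. These edges thus contribute at least $\frac{d-1}{d}\lfloor T/2\rfloor$, and (c) follows. ∎

## Appendix B. Proof of Proposition 2.2

Every finite tree has a *centroid*, a node whose removal leaves components of at most half the size of the tree.

A tree with $e\ge2$ edges is the union of two edge-disjoint subtrees, each with between $e/3$ and $2e/3$ edges. To see this, note that each branch at a centroid has at most $\lfloor(e+1)/2\rfloor\le2e/3$ edges. Take one branch with at least $e/3$ edges if there is one. Otherwise collect branches until their total first reaches $e/3$.

Apply this repeatedly to a breadth-first spanning tree of $G$, which has diameter at most $2D$, leaving single edges unchanged. After $g=\lceil\log_{3/2}n\rceil$ rounds all pieces are single edges. Let $s=\lfloor\log_3(K-1)\rfloor\ge1$, and retain the pieces from rounds $0,s,2s,\dots,s\lceil g/s\rceil$.

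Assign to each non-root node its parent edge, and to the root any incident edge. At time 1 the source infects the other endpoint of its edge. In each later phase of $2D$ steps it floods the next larger retained piece. This takes $1+2D\lceil g/s\rceil$ steps in total.

During a phase that starts from a piece with $e$ edges, at least $e$ sources produce the same snapshot. That snapshot has at most $3^se+1\le Ke$ nodes. The posterior is uniform on the sources that produce it, so the detection probability is at most $1/e\le K/N_T$. For $T\le1$ the bound is trivial. ∎

## Appendix C. Proof of Theorem 3.1

**Decompositions.** We first construct the cells and the merge trees.

**Lemma C.1.** *The nodes of $G$ can be partitioned into rooted trees in $G$ of depth at most $2R(n)$, each with between $n$ and $\Delta n$ nodes.*

*Proof.* Write $R=R(n)$. Take a maximal set $X$ of nodes at pairwise distances greater than $2R$. Let every other node choose a parent one step closer to $X$. This gives trees of depth at most $2R$ rooted in $X$. The tree of $x\in X$ contains $\mathrm{Ball}(x,R)$, because $x$ is the unique nearest point of $X$ for every node of that ball. So it has at least $n$ nodes.

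In each tree, keep deleting edges as long as some deletion leaves two parts of at least $n$ nodes each. Root each final part at its top. A component left by removing a centroid of such a part has fewer than $n$ nodes, since otherwise its edge to the centroid could be deleted. So the part has at most $1+\Delta(n-1)$ nodes. ∎

**Lemma C.2.** *A tree with $m$ nodes and degrees at most $\Delta$ has a merge tree of height at most $3\log m$ and overlap at most $2\Delta+3\log m$. In it, each node labels between one and $\Delta$ leaves.*

*Proof.* We use induction, the case $m=1$ being trivial. Remove a centroid $o$, leaving components $H_i$ of sizes $m_i\le m/2$. Take a merge tree for each $H_i$, and form a cluster $H_i\cup\{o\}$ with children $H_i$ and $\{o\}$.

Since $\sum_i m_i/m\le1$, Kraft's inequality lets us join these clusters in a binary tree in which the $i$-th has depth at most $\lceil\log(m/m_i)\rceil$. Vertices with one child are suppressed. All new labels are connected, because they are unions of subtrees containing $o$.

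The cluster $H_i$ now has depth at most $\log(m/m_i)+2\le3\log(m/m_i)$. Induction gives the bound on the height, and the bound on the overlap at nodes of $H_i$. The node $o$ lies in at most $2\Delta-1$ internal clusters and labels at most $\Delta$ leaves. ∎

**Flows.** A *route* is a sequence of sets $S_0,\dots,S_k$, $k\ge0$, obtained by moves. A *flow* is a finite collection of routes, each carrying a nonnegative amount. A route with amount $a$ has *effect* $a(\delta_{S_k}-\delta_{S_0})$ and *traffic* $a\sum_{i<k}\delta_{S_i}$. The effect and traffic of a flow are the sums over its routes. Note that the last set of a route is not charged.

**Lemma C.3.** *Suppose that for every $t$ and $v$ there is a flow on sets containing $v$ with effect $\mu_{t+1}^v-\mu_t^v$ and traffic at most $\mu_t$. Then some protocol realizes the schedule $(\mu_t)$.*

*Proof.* Fix $v$. Let $f_t(S,S')$ be the total amount on the move from $S$ to $S'$, counted with multiplicity. The traffic bound says that $\sum_{S'}f_t(S,S')\le\mu_t(S)$, so step 3 of Protocol 1 is a valid transition rule. If $V_t$ has law $\mu_t^v$, then $V_{t+1}$ has law
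$$\mu_t^v+\sum_{S,S'}f_t(S,S')(\delta_{S'}-\delta_S).$$
The sum telescopes along each route and equals the effect of the flow. So $V_{t+1}$ has law $\mu_{t+1}^v$. ∎

Routes may be long, but the infection makes only one move per time step.

The next three lemmas hold for any merge tree of a rooted tree $H$ of depth at most $\rho$. For a cluster $C$, let $W_C$ be the sum of $w_{C'}$ over the internal clusters $C'$ at or below $C$. We describe routes within a cluster by listing admissible intervals. Each interval $I$ contributes $1/|I|$ to $w_C$, so traffic can be bounded interval by interval.

**Lemma C.4.** *Let $C$ be a cluster and $v\in C$. For each $r\in\{0,\dots,2\rho\}$ with $v\in C[r]$, there is a route from $\{v\}$ to $C[r]$. These routes can be chosen so that, with amounts $1/(r+1)$, their total traffic is at most $2W_C$.*

*Proof.* For a leaf, use routes with no moves. For an internal cluster, use induction and (2).

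If $v\in A$, then $v\in C[r]$ exactly when $v\in A[r]$. Take the route to $A[r]$ and continue along $[-r,0],[-r,1],\dots,[-r,r]$.

If $v\notin A$, then $v\in C[r]$ exactly when $r\ge p$ and $v\in B[r-p]$. Take the route to $B[r-p]$, reducing its amount from $1/(r-p+1)$ to $1/(r+1)$. Continue along $[p,r],[p-1,r],\dots,[-r,r]$.

In either case, one endpoint of each interval determines $r$. So an interval $I$ is used by at most one route, and $|I|\le2r+1$ gives $1/(r+1)\le2/|I|$. The new traffic is at most $2w_C$, and the inherited traffic is at most $2W_A$ or $2W_B$. ∎

**Lemma C.5.** *Let $C$ be an internal cluster with children $A,B$, let $v\in C$, and let $1\le\ell\le\Lambda$. There is a flow whose routes start at $\{v\}$, with effect $w_{C,\ell}^v-\|w_{C,\ell}^v\|\delta_{\{v\}}$ and traffic at most*
$$3\sum_{j<\ell}w_{C,j}+2W_A+2W_B .$$

*Proof.* We must send $1/\ell$ to $S_C(I)$ for each admissible $I$ of length $\ell$ with $v\in S_C(I)$. Assign each such $I$ to the first of the following cases that applies.

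*Case 1: $v=x_z$ for some $z\in I\cap[0,p]$.* The point $z$ is determined by $v$. Run the interval process from $z$ up to length $\ell$. Keep the trajectories that end at an admissible interval, each with amount equal to its probability. All intervals on these trajectories contain $z$ and are admissible. Each required $I$ receives $1/\ell$, and each interval of length $j<\ell$ carries at most $1/j$.

*Case 2: $v$ lies in a layer with negative index in $I$.* Write $I=[-r,z]$, where $z\ge0$. Then $v\in A[r]$ and $1/\ell\le1/(r+1)$. Send $1/\ell$ along the route of Lemma C.4 to $A[r]$, and then along $[-r,0],\dots,[-r,z]$. Different intervals $I$ have different $r$. So the first parts of these routes have traffic at most $2W_A$. In the second parts, each interval of length $j<\ell$ carries at most $1/\ell\le1/j$.

*Case 3: $v$ lies in a layer with index greater than $p$ in $I$.* Write $I=[y,r]$, where $y\le p$. Then $v\in B[r-p]$ and $1/\ell\le1/(r-p+1)$. Send $1/\ell$ along the route of Lemma C.4 to $B[r-p]$, and then along $[p,r],\dots,[y,r]$. As in Case 2, the first parts have traffic at most $2W_B$, and in the second parts each interval of length $j<\ell$ carries at most $1/j$.

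The intervals of length $\ell$ in $C$ occur only at the ends of routes and are not charged. Adding the three cases proves the lemma. ∎

**Lemma C.6.** *From any cluster there is a route to $H$ whose traffic, with unit amount, is at most $4W$. The same holds from any set $S_C([y,2\rho])$ with $C$ internal and $-2\rho\le y\le p$.*

*Proof.* In an internal cluster $C$, consider the two routes
$$[p,2\rho],[p-1,2\rho],\dots,[-2\rho,2\rho]\qquad\text{and}\qquad[-2\rho,0],[-2\rho,1],\dots,[-2\rho,2\rho].$$
By (2) and $2\rho-p\ge\rho$, the first leads from $B$ to $C$ and the second from $A$ to $C$.

Layers beyond $\rho$ are empty. So for each $y\in[-2\rho,p]$, the $\rho+1$ admissible intervals $[y,z]$ with $\rho\le z\le2\rho$ all give the set $S_C([y,2\rho])$. Together they contribute at least $(\rho+1)/\Lambda\ge1/4$ to $w_C$. Different $y$ use different intervals, so the first route has traffic at most $4w_C$. The same argument with left endpoints in $[-2\rho,-\rho]$ applies to the second route.

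From a cluster, follow one of these two routes in each of its proper ancestors. From $S_C([y,2\rho])$, first follow the rest of the first route in $C$. Each cluster is used at most once. ∎

**Filling phase.** Fix $v$ and a batch $u_s$ with index pair $(i,\ell)$. Add the flows of Lemma C.5 over the clusters of height $i$ that contain $v$. No cluster lies below two of these, and all clusters below them have height less than $i$. So the total traffic is at most $3U_{s-1}$.

Multiply all amounts by $\lambda/3$. At each of the three times $t$ at which this batch is added, the traffic is at most $\lambda U_{s-1}\le\mu_t$. The effect is
$$\tfrac\lambda3\bigl(u_s^v-\|u_s^v\|\delta_{\{v\}}\bigr)=\mu_{t+1}^v-\mu_t^v .$$
Thus (4) satisfies the condition of Lemma C.3.

**Draining phase.** Let $\nu=\overline{\lambda W}$ and fix $v$. We build a flow with effect $\delta_H-\nu^v$.

For each internal $C$ and each admissible $I=[y,z]$ with $v\in S_C(I)$, send $\lambda/|I|$ along $[y,z],\dots,[y,2\rho]$, and then to $H$ by Lemma C.6. Send the remaining amount $1-\lambda\|W^v\|$ from a leaf cluster $\{v\}$ to $H$, also by Lemma C.6.

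The amounts sum to one, so the parts supplied by Lemma C.6 have traffic at most $4W$. In the initial parts, an interval $J$ of a cluster is used only by routes that start in that cluster from intervals with the same left endpoint. These starting intervals have distinct lengths. So $J$ carries at most
$$\lambda\sum_{\ell=1}^\Lambda\frac1\ell\le\lambda(1+\ln\Lambda)\le\frac1\Lambda\le\frac1{|J|}.$$
The initial parts therefore have traffic at most $W$, and the total is at most $5W\le\nu/\eta$.

At time $T_0+s$, multiply this flow by $\eta(1-\eta)^s$. Its effect is then $\mu_{T_0+s+1}^v-\mu_{T_0+s}^v$, and its traffic is at most $(1-\eta)^s\nu\le\mu_{T_0+s}$. By Lemma C.3, Protocol 1 realizes the whole schedule.

**Spreading rate.** We have $|H|\le\Delta n$ and $\Lambda=8R(n)+1\le8n$. Hence $h$, $M$ and $\ln\Lambda$ are all $O(\Delta+\log n)$. Choose $c$ so that $T_0\le\theta$ and $1/\eta\le\theta$. Since $|H|\ge n$, (5) gives
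$$\mathbb P_v(N_{T_0+s}<n)\le(1-\eta)^s .$$
This yields $\mathbb E_v[\tau_n]\le T_0+1/\eta\le2\theta$ and the tail bound for $T\ge T_0$. For $T<T_0$ the tail bound exceeds one. This proves (a).

**Probability of detection.** A possible snapshot $S$ lies in one cell, and every node of $S$ has the same likelihood $\mu_T(S)$. So the protocol is exact, and $\hat v_{\rm ML}$ is uniform on $V_T$. Parts (b) and (c) follow. ∎

## Appendix D. Proof of Theorem 4.1

Constants in this proof may depend on $\Delta$. The function $\phi$ is nondecreasing and unbounded, with $\phi(2)=1$. For $k\ge1$, let $n_k$ be the largest $n$ with $\phi(n)\le2^k$. Let $q_k\le4R(n_k)$ be the least power of two exceeding $2R(n_k)$.

**Nested cells.** Root $G$ at any node. Delete the parent edge of every non-root node whose depth is a multiple of $q_k$ and which has a descendant at distance $q_k$. Let $\mathcal P_k$ be the resulting partition into subtrees. Since $q_k$ divides $q_{k+1}$, the partition $\mathcal P_k$ refines $\mathcal P_{k+1}$.

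Let $x$ be the top of a part. Then $x$ has a descendant at distance $q_k$, and the part contains all descendants of $x$ at smaller distances. It therefore contains $\mathrm{Ball}(u,R(n_k))$ for a descendant $u$ at distance $R(n_k)$, so it has at least $n_k$ nodes. Its depth is less than $2q_k$, since a descendant at distance $2q_k$ is cut off at its ancestor at distance $q_k$.

Let $\mathcal Q_0$ be the partition into singletons. Given $\mathcal Q_{k-1}$, which refines $\mathcal P_k$, obtain $\mathcal Q_k$ from $\mathcal P_k$ as follows. Keep deleting edges that join different parts of $\mathcal Q_{k-1}$, as long as both resulting pieces have at least $n_k$ nodes. Then $\mathcal Q_{k-1}$ refines $\mathcal Q_k$, which refines $\mathcal P_k$.

For $Q\in\mathcal Q_k$, let $A\in\mathcal Q_{k-1}$ contain a centroid of $Q$. There are at most $\Delta|A|$ components of $Q\setminus A$. Each has fewer than $n_k$ nodes, since otherwise its edge to $A$ could be deleted. Hence $|Q|\le\Delta n_k|A|$, and by induction
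$$n_k\le|Q|\le(\Delta n_k)^k .$$

**Merge trees.** Take the merge tree of Lemma C.2 for $Q$. Enlarge each label $X$ by adding all parts of $\mathcal Q_{k-1}$ whose top lies in $X$. This preserves connectedness and unions. Below each leaf that has become a part $A\in\mathcal Q_{k-1}$, attach the merge tree of Lemma C.2 for $A$.

The result is a merge tree for $Q$, of height at most $6\log|Q|$, in which every part of $\mathcal Q_{k-1}$ inside $Q$ is a cluster. A node $v\in A$ lies in an enlarged label only if the old label contained $v$ or the top of $A$. It also lies in at most $\Delta$ attached merge trees. So the overlap is at most $(2+\Delta)(2\Delta+3\log|Q|)$.

Build the weight $W$ of Section 3 in every $Q\in\mathcal Q_k$ with $\rho=2q_k$, and let $W^{(k)}$ be the sum. Its loads and its filling time are $O(R(n_k)\,k\log n_k)$. Both are therefore at most $a_k=c'k2^k$, for a constant $c'\ge 1$.

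**Schedule.** Put $\lambda_k=\varepsilon/(2k^2a_k)$ and $\pi_k=\sum_{Q\in\mathcal Q_k}\delta_Q$. The loads of $\sum_k\lambda_kW^{(k)}$ are less than $\varepsilon$. We may thus define
$$\nu_k=\overline{(1-\varepsilon)\pi_k+\textstyle\sum_{j\le k}\lambda_jW^{(j)}},$$
and $\nu_0=\overline0$. Stage $k$ passes from $\nu_{k-1}$ to $\nu_k$ in two parts.

First add $\lambda_kW^{(k)}$ batch by batch, as in (4), in at most $a_k$ steps. The filling flows of Appendix C still apply. Their effects are unchanged by the other weight present, and that weight only makes the traffic bound easier to meet.

Then replace $(1-\varepsilon)\pi_{k-1}$ by $(1-\varepsilon)\pi_k$ in $\lceil4/\lambda_k\rceil$ equal increments. For a source $v$, use the route of Lemma C.6 from its part of $\mathcal Q_{k-1}$ to its part of $\mathcal Q_k$. Each increment has amount at most $\lambda_k/4$, and hence traffic at most $\lambda_kW^{(k)}$.

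By Lemma C.3, an exact protocol realizes this schedule.

**Spreading rate.** Stage $k$ ends by time $O(\varepsilon^{-1}k^32^k)$. At that time at least $n_k$ nodes are infected with probability at least $1-\varepsilon$. Given $n$, take the least $k\ge1$ with $\phi(n)\le2^k$. Then $n\le n_k$ and $2^k\le2\phi(n)$, which proves the theorem. ∎

## Appendix E. Proof of Theorem 4.2

**Part (a).** Call the attached paths *legs*, and call the last $L$ nodes of each leg *deep*. Let the source be uniform, and let $\mathcal D$ be the event that it is deep. Since $n\le5L2^k$, we have $\mathbb P(\mathcal D)\ge1/5$. Let $b_t$ count the legs containing an infected deep node at time $t$. On $\mathcal D$ we have $b_t\ge b_0=1$.

Consider the estimator $\hat v$ that picks an infected deep node uniformly at random, if there is one. On $\mathcal D$ it succeeds with probability at least $1/(Lb_t)$, given the source and the snapshot. Under a uniform prior, maximum likelihood is optimal for each snapshot. Hence
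$$K\ \ge\ \mathbb E\bigl[N_t\mathbf 1\{\hat v_{\rm ML}=v^*\}\bigr]\ \ge\ \mathbb E\bigl[N_t\mathbf 1\{\hat v=v^*\}\bigr]\ \ge\ \frac15\,\mathbb E\Bigl[\frac{N_t}{Lb_t}\Bigm|\mathcal D\Bigr].$$

A leg not containing the source is infected from its first node onward, at most one node per step. If it contains an infected deep node at time $t+L$, then it had at least $L$ infected nodes at time $t$. So $b_{t+L}\le1+N_t/L$, and
$$\mathbb E[b_{t+L}/b_t\mid\mathcal D]\le1+5K\le6K .$$
Apply Jensen's inequality and sum over $t=0,L,\dots,(j-1)L$ to get
$$\mathbb E[\log b_{jL}\mid\mathcal D]\le j\log(6K).$$

Let $x=k/(2\log(6K))$ and $j=\lfloor x\rfloor$. If $\tau_n\le jL$, then $\log b_{jL}=k$. By Markov's inequality this has probability at most $1/2$ given $\mathcal D$. For $x\ge1$ we obtain $\mathbb E[\tau_n\mid\mathcal D]\ge jL/2\ge xL/4$. For $x<1$ the bound $xL/4$ follows from $\tau_n\ge L$. This proves the first inequality. The second follows from $D=2k+6L\le8L$ and $\log n\le\log(5\cdot4^k)\le5k$.

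**Part (b).** Let $o$ be the center, and let $u_1,\dots,u_\Delta$ be the far ends of the paths. We may assume that $\tau_n$ is almost surely finite from every source. Let $\mathcal F_i$ be the family of sets that contain $o$ and $u_i$ but no other $u_j$. These families are disjoint, and none contains $V$.

When the source is $u_i$, the infection enters $\mathcal F_i$ on reaching $o$. It stays there for at least $L$ time steps, because every other $u_j$ is at distance $L$ from $o$. By (1),
$$\mathbb E_o[\tau_n]\ \ge\ \sum_{i=1}^\Delta\sum_{t\ge0}\mathbb P_o(V_t\in\mathcal F_i)\ =\ \sum_{i=1}^\Delta\sum_{t\ge0}\mathbb P_{u_i}(V_t\in\mathcal F_i)\ \ge\ \Delta L=\frac{D\Delta}2 .$$
∎
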